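\documentclass[twoside]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}

\def\Tr{\operatorname{Tr}}
\def\1{\mathbf{1}}
\def\ox{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\SWAP}{\operatorname{SWAP}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Esq}{E_{\mathrm{sq}}}

\begin{document}

\title{Super-Activation with a Passive Helper:\\
Exact in Infinite Dimension,\\ Approximate in Finite Dimension}
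\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A passive helper assists quantum communication by preparing the environment
input of a unitary interaction, possibly entangled over many uses.
Karumanchi, Mancini, Winter and Yang asked whether the resulting capacity
$Q_H$ can be super-activated. We show that it can, if both inputs are allowed
to be infinite dimensional. We give an explicit unitary, with a
six-dimensional output to the receiver, that induces an anti-degradable
channel for every helper state and every block length, and yet transmits a
qubit without error when used once next to a SWAP gate. In the same setting,
every finite dimensional channel has, after adding arbitrarily little noise,
a unitary dilation on which no helper can exceed the quantum capacity of the
original channel. In finite dimension, where the question was posed, we prove
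approximate versions: SWAP can raise $Q_H$ from at most $3/r$ to at least $r$,
for every integer $r\geq2$, and the capacity with helper--receiver
entanglement violates additivity by an unbounded amount. Exact
super-activation in finite dimension is left open.
\end{abstract}

\section{Introduction}
\label{sec:intro}
\IEEEPARstart{A}{ny} quantum channel can be realized by letting the signal
interact unitarily with an environment that starts in a fixed state. If this
state is instead chosen by a helper, Helen, then a single unitary
$V:AE\to BF$ gives a whole family of channels from the sender Alice to the
receiver Bob. Since Helen may entangle the environments of different uses,
the family contains channels with memory of arbitrary range. The best rate of
quantum communication over this family is the \emph{passive
environment-assisted quantum capacity} $Q_H(V)$ of Karumanchi, Mancini, Winter
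and Yang~\cite{KMWY14}.

These authors found super-activation for the capacity $Q_{H\ox}$, in which
Helen is confined to product states. For an unrestricted helper they asked
whether there are unitaries with
\begin{equation}
  \label{eq:question}
  Q_H(U)=Q_H(V)=0, \qquad Q_H(U\ox V)>0,
\end{equation}
and proposed $\SWAP$ and $\sqrt{\SWAP}$ as candidates. They also asked which
unitaries have $Q_H=0$, and whether the capacity $Q_{EH}$, where Helen shares
entanglement with Bob, is additive.

For ordinary channels, super-activation is the theorem of Smith and
Yard~\cite{SY08}. It does not carry over by dilating their channels, because
Helen need not prepare the intended environment state. The hard part
of~\eqref{eq:question} is to show that $Q_H$ vanishes. The published examples
that we know of are the gates
$\sum_i\ket{i}^F\bra{i}^A\ox U_i^{E\to B}$, which measure Alice's
input~\cite{KMWY16}. This class is closed under tensor products and so
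cannot give~\eqref{eq:question}, although it does give super-additivity of the
\emph{classical} capacity with $\SWAP$~\cite{KMWY16}. The model was extended
to bosonic systems in~\cite{OMW21}, where certain Gaussian unitaries are
shown to have zero capacity for separable Gaussian helper states. Without
that restriction, however, every beam splitter of non-zero transmissivity
carries quantum information~\cite{LPGH20}; see also~\cite{VLWJ26}. Recent work
on super-activation with specified environment states~\cite{XKL26}, and on new
criteria for zero capacity~\cite{ZW26,Wu26}, concerns fixed memoryless
channels and does not bound the supremum over Helen's strategies.

In the present paper we prove the following.
\begin{itemize}
\item With infinite dimensional $A$ and $E$, \eqref{eq:question} holds for
  $U=\SWAP$ and an explicit $V$. The activated transmission is error-free and
  takes one use of each gate (Theorem~\ref{thm:main}).
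\item Again with infinite dimensional $A$ and $E$, any finite dimensional
  channel, with arbitrarily little added noise, has a unitary dilation whose
  $Q_H$ is at most the capacity of the original channel. This remains true
  for tensor products of such dilations (Theorem~\ref{thm:dilation}).
\item With all systems finite dimensional, $\SWAP$ can raise $Q_H$ from an
  arbitrarily small to an arbitrarily large value
  (Theorem~\ref{thm:finite-swap}), and $Q_{EH}$ is not additive
  (Theorem~\ref{thm:finite-QEH}).
\end{itemize}
Ref.~\cite{KMWY14} works in finite dimension throughout. There we settle
additivity, but we do not obtain the exact zeros in~\eqref{eq:question}, and
we make no claim about $\sqrt{\SWAP}$.

The main idea is to give the interaction an ancilla that belongs to neither
party. We construct a tensor factor of two oscillators, one held by Alice and
one by Helen, all of whose observables are nearly scalar after partial
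transposition. No product input can move this factor far from a fixed state,
and the partial transpose keeps exact track of this over any number of uses.
The construction combines the isometries of Cuntz~\cite{Cuntz77}, the Wold
decomposition, and the familiar fact that a maximally entangled projector has
a small partial transpose~\cite{Rains01}. The way Bob uses entanglement in our
example, after learning a random label, is the idea behind the
retro-correctable channels of Bennett \emph{et al.}~\cite{BDSS06}.

Section~\ref{sec:model} recalls the model and introduces the transposed form
of an interaction. The ancilla is constructed in Section~\ref{sec:hidden}. It
is used for super-activation in Section~\ref{sec:super} and for general
dilations in Section~\ref{sec:dilation}. Section~\ref{sec:finite} treats
finite dimension, and Section~\ref{sec:conclusion} lists open problems.

\section{Assisted capacities and transposition}
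\label{sec:model}
Hilbert spaces are separable, $|X|$ is the dimension of $X$, and logarithms
are binary. A channel $\cN$ is a completely positive and trace preserving map,
and $\cN^\dagger$ is its adjoint. A unitary $V:A\ox E\to B\ox F$ defines the
two-input channel $\cN(\sigma)=\Tr_F V\sigma V^\dagger$, and we write
capacities as functions of $V$ or of $\cN$ interchangeably. For a state $\eta$
on $E^n$, put $\cN^{\ox n}_\eta(\rho)=\cN^{\ox n}(\rho\ox\eta)$. Maximally
entangled states are denoted by $\Phi$.

\medskip
\begin{definition}[\cite{KMWY14}]
  A code of block length $n$ for $\cN:AE\to B$ consists of an encoding channel
  $\mathcal{E}:A_0\to A^n$, a state $\kappa$ on $E^nH$, and a decoding channel
  $\mathcal{D}:B^nH\to B_0$, where $|A_0|=|B_0|=|R|$ and $|H|$ are finite. Its
  rate is $\frac1n\log|R|$ and its fidelity is
  \[
    \Tr\Phi^{RB_0}\,\mathcal{D}\bigl(\cN^{\ox n}
       (\mathcal{E}(\Phi^{RA_0})\ox\kappa)\bigr).
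  \]
  The supremum of the rates achievable with fidelity tending to $1$ as
  $n\to\infty$ is $Q_{EH}(\cN)$. With trivial $H$ it is $Q_H(\cN)$. If $\kappa$
  has to be a product over the $n$ uses, one obtains $Q_{EH\ox}$ and
  $Q_{H\ox}$, respectively.
\end{definition}

\medskip
Among the four capacities, $Q_{H\ox}$ is the smallest and $Q_{EH}$ the
largest. For trivial $E$ all of them equal the usual quantum capacity $Q$.
The gate $\SWAP_d$ hands Helen's $d$-dimensional input to Bob and Alice's
input to $F$. Its output does not depend on Alice's input, so its capacities
vanish. Next to another gate, it delivers a system $H$ of dimension $d$ per
use.

We write $I(R\rangle B)=S(B)-S(RB)$ for the coherent information. It is a
convex function of the state.

\medskip
\begin{lemma}[Karumanchi \emph{et al.}~\cite{KMWY14}]
  \label{lem:formula}
  If $A$, $E$ and $B$ are finite dimensional, then
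  \[
    Q_{EH}(\cN)=\sup\frac1n I(R\rangle B^nH)_{\cN^{\ox n}(\rho\ox\kappa)},
  \]
  where the supremum is over $n$, finite dimensional $R$ and $H$, and states
  $\rho^{RA^n}$ and $\kappa^{E^nH}$. The same formula with trivial $H$ gives
  $Q_H(\cN)$.
\end{lemma}

\medskip
The inequality ``$\leq$'' for $Q_H$ follows from Fannes' inequality and data
processing applied to a state on $RB^n$. It therefore holds as soon as $B$ is
finite dimensional.

The channel $\cN$ of a unitary is noiseless on the subsystem of $AE$ that
becomes $B$. Any useful upper bound on $Q_H$ must therefore use that Alice's
and Helen's inputs are independent. We do this as follows. Fix orthonormal
bases of $A$ and $E$, taking product bases on composite systems, and define
the partial transpose of a bounded operator $X$ on $AE$ as the matrix
\[
  \bra{x,y}X^\Gamma\ket{x',y'}=\bra{x,y'}X\ket{x',y}.
\]
In infinite dimension this matrix need not define a bounded operator.

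\medskip
\begin{definition}
  Let $\cN:AE\to B$ be a channel with $|B|<\infty$. A \emph{transposed form}
  of $\cN$ is a channel $\cT:AE\to B$ with
  $\cT^\dagger(Y)=\cN^\dagger(Y)^\Gamma$ for all operators $Y$ on $B$.
\end{definition}

\medskip
\begin{lemma}
  \label{lem:transpose}
  If $\cT_i$ is a transposed form of $\cN_i$ for $i=1,\dots,n$, then
  \[
    \Bigl(\bigotimes_i\cN_i\Bigr)(\rho\ox\eta)
      =\Bigl(\bigotimes_i\cT_i\Bigr)(\rho\ox\eta^T)
  \]
  for every trace class operator $\rho$ on Alice's inputs and every state
  $\eta$ on Helen's inputs.
\end{lemma}
\begin{proof}
  It suffices to test both sides on product operators $\bigotimes_iY_i$. The
  operators $X=\bigotimes_i\cN_i^\dagger(Y_i)$ and
  $X^\Gamma=\bigotimes_i\cT_i^\dagger(Y_i)$ are both bounded. The identity
  $\Tr X(\rho\ox\eta)=\Tr X^\Gamma(\rho\ox\eta^T)$ holds by definition when
  $\rho$ and $\eta$ are matrix units. Both sides are bilinear and continuous
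  in trace norm, and the matrix units span a dense subspace of the trace
  class.
\end{proof}

Thus $\cN$ and $\cT$ offer Helen the same family of channels. This is no
longer true if she shares entanglement with Bob, since transposing $E^n$ alone
does not map states on $E^nH$ to states. Our example exploits this difference.

\section{A register hidden from product states}
\label{sec:hidden}
Let $A_1=E_1=\ell^2(\mathbb{N})$, with basis $\ket0,\ket1,\dots$, and let
$\Gamma$ transpose $E_1$. For an integer $m\geq2$ put
\[
  t=\frac1{\sqrt m},\qquad \gamma_m=\frac{2t}{(1-t)^2}.
\]
Then $\gamma_m\to0$ as $m\to\infty$, and $\gamma_{36}=\frac{12}{25}$.

\medskip
\begin{lemma}
  \label{lem:hidden}
  For all integers $q\geq1$ and $m\geq2$ there is a unitary identification
  $A_1\ox E_1\cong C\ox G$, with $C=\CC^q$, such that:
  \begin{enumerate}
  \item[(a)] the product vector $\ket{0,1}$ has the form $\ket0^C\ket{g}^G$;
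  \item[(b)] for every matrix $X=(X_{cc'})_{c,c'=0}^{q-1}$, the operator
    $\widehat X=X^C\ox\1^G$ has a bounded partial transpose, and
    \[
      \bigl\|\widehat X^\Gamma-X_{00}\1\bigr\|\leq\gamma_m\max_{c,c'}|X_{cc'}|.
    \]
  \end{enumerate}
\end{lemma}
\begin{proof}
  For $\mu=0,\dots,m-1$, let $s_\mu\ket{x}=\ket{mx+\mu}$ append the digit
  $\mu$ in base $m$. These operators have real matrices and satisfy
  \begin{equation}
    \label{eq:cuntz}
    s_\mu^\dagger s_\nu=\delta_{\mu\nu}\1,\qquad \sum_\mu s_\mu s_\mu^\dagger=\1.
  \end{equation}
  The products $s_\alpha=s_{\alpha_1}\cdots s_{\alpha_a}$, indexed by the words
  $\alpha$ of a fixed length $a$, satisfy the same relations. Define the
  isometry
  \[
    L=t\sum_{\mu=0}^{m-1}s_\mu\ox s_\mu ,
  \]
  which appends a maximally entangled pair of digits.

  \emph{The identification.} The vector $L^{\dagger b}\ket{x,y}$ is either zero
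  or $t^b$ times a basis vector. Hence $L^bL^{\dagger b}\to0$ strongly as
  $b\to\infty$. Let $K=\ker L^\dagger$ and
  \[
    e_{ab}=L^a(\1-LL^\dagger)L^{\dagger b}\qquad(a,b\geq0).
  \]
  The $e_{aa}$ project onto the mutually orthogonal spaces $L^aK$, and
  $\sum_{a<b}e_{aa}=\1-L^bL^{\dagger b}\to\1$. So
  $\ket{a}\ox\ket\xi\mapsto L^a\ket\xi$ is a unitary from
  $\ell^2(\mathbb{N})\ox K$ onto $A_1\ox E_1$, and it turns
  $\ket{a}\!\bra{b}\ox\1$ into $e_{ab}$. Writing $a=qh+c$ with $0\leq c<q$
  splits $\ell^2(\mathbb{N})$ as $C\ox\ell^2(\mathbb{N})$. With
  $G=\ell^2(\mathbb{N})\ox K$ we get the strongly convergent series
  \begin{equation}
    \label{eq:series}
    \widehat X=\sum_{h\geq0}\ \sum_{c,c'}X_{cc'}\,e_{qh+c,\,qh+c'}.
  \end{equation}
  The last digits of $0$ and $1$ differ, so $\ket{0,1}\in K$. This proves (a).

  \emph{The partial transpose.} Summing over words $\alpha$ of length $a$ and
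  $\beta$ of length $b$,
  \[
    L^aL^{\dagger b}=t^{a+b}\sum_{\alpha,\beta}
       s_\alpha s_\beta^\dagger\ox s_\alpha s_\beta^\dagger .
  \]
  Therefore $(L^aL^{\dagger b})^\Gamma=t^{a+b}W_{ab}$, where
  \[
    W_{ab}=\sum_{\alpha,\beta}s_\alpha s_\beta^\dagger\ox s_\beta s_\alpha^\dagger .
  \]
  By~\eqref{eq:cuntz},
  $W_{ab}^\dagger W_{ab}=\sum_{\alpha,\beta}s_\beta s_\beta^\dagger\ox
  s_\alpha s_\alpha^\dagger=\1$. Thus $\|W_{ab}\|=1$, $W_{00}=\1$, and
  \[
    e_{ab}^\Gamma=t^{a+b}W_{ab}-t^{a+b+2}W_{a+1,b+1}.
  \]
  It follows that the termwise partial transpose of~\eqref{eq:series}
  converges in norm, and by comparing matrix elements its sum is
  $\widehat X^\Gamma$. One of its terms is $X_{00}W_{00}=X_{00}\1$. Each pair
  $(a,b)$ occurs at most once in~\eqref{eq:series}, so the norms of all other
  terms add up to at most $\max|X_{cc'}|$ times
  \[
    \sum_{a,b\geq0}(t^{a+b}+t^{a+b+2})-1=\frac{1+t^2}{(1-t)^2}-1=\gamma_m .
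  \]
  This proves (b).
\end{proof}

\section{Super-activation}
\label{sec:super}

\subsection{Teleportation through one of several ports}
Let $d=2^r$, and label the basis of a qudit $\CC^d$ by $\mathbb{F}_2^r$. The
letter $w$ ranges over the Pauli operators
$\ket{x}\mapsto(-1)^{v\cdot x}\ket{x+u}$, with $u,v\in\mathbb{F}_2^r$. They are
real, span all matrices, commute up to sign, and satisfy $w^T=\pm w$ and
$(w\ox w)\ket\Phi=\ket\Phi$. On three qudits define
\[
  J\ket{a,x,y}=\ket{a+x+y,\ a+y,\ a+x}.
\]
This is a permutation of the basis. Adding $u$ to all three inputs adds $u$ to
the first output and leaves the other two unchanged. Since the first output is
$a+x+y$, we obtain
\begin{equation}
  \label{eq:J}
  J^\dagger(w\ox\1\ox\1)J=w\ox w\ox w .
\end{equation}

Give Alice a qudit $D$, and give Helen qudits $T_0,T_1,\dots,T_k$. For
$j=1,\dots,k$, the \emph{port channel} $\cP_j$ applies $J$ to $DT_0T_j$, keeps
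the first output $D'$, and discards everything else. By~\eqref{eq:J},
\begin{equation}
  \label{eq:port}
  \cP_j^\dagger(w)=w^D\ox w^{T_0}\ox w^{T_j}.
\end{equation}

\begin{lemma}
  \label{lem:ports}
  The port channels have the following properties.
  \begin{enumerate}
  \item[(a)] The $\cP_j^\dagger$ are unital $*$-homomorphisms whose ranges
    commute for different $j$. Every operator in these ranges is fixed by
    transposing $T_0\cdots T_k$.
  \item[(b)] If each $T_i$ is in the state $\Phi$ with a qudit $H_i$ of Bob,
    and Bob knows $j$, then he can recover $D$ exactly from $D'H_0H_j$.
  \item[(c)] $\cP_j$ can be implemented by measuring $DT_j$ and applying to
    $T_0$ a unitary that depends on the outcome.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) Each $\cP_j^\dagger$ is an embedding followed by a unitary conjugation.
  For $j\neq j'$, the operators $\cP_j^\dagger(w)$ and $\cP_{j'}^\dagger(w')$
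  overlap on exactly two qudits, so the two commutation signs cancel.
  Likewise, transposing Helen's qudits in~\eqref{eq:port} produces the same
  sign twice.

  (b) Bob applies $J$ to $D'H_0H_j$ and keeps the first output. The operator
  $w$ on this output pulls back to
  \[
    w^D\ox(w\ox w)^{T_0H_0}\ox(w\ox w)^{T_jH_j}.
  \]
  The last two factors fix the shared states. So the overall channel from $D$
  has an adjoint that fixes every $w$, and it is the identity.

  (c) The Bell vector $\ket{\Phi_g}=(g\ox\1)\ket\Phi$, with $g$ a Pauli
  operator, is an eigenvector of $w\ox w$. Its eigenvalue is the sign in
  $g^\dagger wg=\pm w$. Hence
  $\cP_j^\dagger(w)=\sum_g\proj{\Phi_g}^{DT_j}\ox(g^\dagger wg)^{T_0}$.
\end{proof}

So $\cP_j$ is teleportation from the port $T_j$ to $T_0$, with Helen's state
as the resource. If $j$ is random she cannot prepare for it, because $T_0$
cannot be maximally entangled with all ports at once. With shared
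entanglement, Bob can adapt to $j$ afterwards. A unitary has no source of
randomness, so we take $j$ from the hidden register.

\subsection{Activation by SWAP}

\begin{theorem}
  \label{thm:main}
  For every integer $r\geq1$ and $d=2^r$ there is a unitary $V:AE\to BF$, with
  $A$, $E$, $F$ infinite dimensional and $|B|=3d$, such that:
  \begin{enumerate}
  \item[(i)] for every $n$ and every state $\eta$ on $E^n$, the channel
    $\cN^{\ox n}_\eta$ is anti-degradable, and every code with trivial $H$ has
    fidelity at most $\frac12+\frac1{2|R|}$;
  \item[(ii)] one use of $V\ox\SWAP_{d^4}$ transmits $r$ qubits without
    error, with trivial $H$.
  \end{enumerate}
  In particular,
  \[
    Q_H(V)=Q_H(\SWAP_{d^4})=0,\quad Q_H(V\ox\SWAP_{d^4})\geq r .
  \]
\end{theorem}
\begin{proof}
  \emph{The gate.} Take $k=3$ ports. Let $E'=T_0T_1T_2T_3$ and
  $A'=D\Lambda_1\Lambda_2\Lambda_3$, where the $\Lambda_j$ are qutrits that
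  will carry labels. Let $U_j:A'E'\to BF'$ be the unitary that applies $J$ to
  $DT_0T_j$, outputs $D'\Lambda_j$ as $B=\CC^d\ox\CC^3$, and puts the remaining
  four qudits and two qutrits into $F'$. Set
  $\pi_j(Y)=U_j^\dagger(Y\ox\1)U_j$. By Lemma~\ref{lem:ports}(a), the $\pi_j$
  are unital $*$-homomorphisms with mutually commuting ranges, and
  $\pi_j(Y)^\Gamma=\pi_j(Y)$.

  Apply Lemma~\ref{lem:hidden} with $q=3$ and $m=36$, and let $P_1,P_2,P_3$
  project onto the Fourier basis of $C$. With $A=A_1A'$, $E=E_1E'$ and
  $F=A_1E_1F'$, define
  \[
    V=\sum_{j=1}^3\widehat P_j\ox U_j .
  \]
  This is a unitary, because the $\widehat P_j$ are orthogonal projectors that
  sum to $\1$. Its channel has
  $\cN^\dagger(Y)=\sum_j\widehat P_j\ox\pi_j(Y)$.

  \emph{Proof of (i).} Put $\Omega_j=\widehat P_j^{\,\Gamma}$. These operators
  are Hermitian and sum to $\1$. All entries of $P_j$ have modulus $\frac13$
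  and $(P_j)_{00}=\frac13$, so Lemma~\ref{lem:hidden}(b) gives
  $\|\Omega_j-\frac13\1\|\leq\frac4{25}<\frac16$. Hence
  \begin{equation}
    \label{eq:half}
    0\leq\Omega_j\leq\tfrac12\1 .
  \end{equation}
  In particular $\cT^\dagger(Y)=\sum_j\Omega_j\ox\pi_j(Y)$ is unital and
  completely positive, and $\cT$ is a transposed form of $\cN$.

  For $j\neq j'$ let $j''$ be the third index, and put
  $\Omega_{jj'}=\frac12\1-\Omega_{j''}$. By~\eqref{eq:half},
  \[
    \Omega_{jj'}=\Omega_{j'j}\geq0,\qquad \sum_{j':\,j'\neq j}\Omega_{jj'}=\Omega_j .
  \]
  Define $\mathcal{C}:AE\to BB'$, with $B'\cong B$, by
  \[
    \mathcal{C}^\dagger(Y\ox Y')=\sum_{j\neq j'}\Omega_{jj'}\ox\pi_j(Y)\pi_{j'}(Y').
  \]
  Since the ranges commute, each map $Y\ox Y'\mapsto\pi_j(Y)\pi_{j'}(Y')$ is a
  $*$-homomorphism. So $\mathcal{C}$ is a channel, and both of its marginals
  equal $\cT$. By Lemma~\ref{lem:transpose}, both marginals of the channel
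  \begin{equation}
    \label{eq:cloner}
    \rho\longmapsto\mathcal{C}^{\ox n}(\rho\ox\eta^T)
  \end{equation}
  equal $\cN^{\ox n}_\eta$. A Stinespring isometry of~\eqref{eq:cloner} is thus
  one of $\cN^{\ox n}_\eta$ in which the environment contains a copy of the
  output. This is anti-degradability.

  Now apply~\eqref{eq:cloner} to any state on $RA^n$, and then apply a decoder
  to each of the two outputs. Twice the fidelity is the expectation of
  $\Phi^{RB_0}+\Phi^{RB_0'}$ in the resulting state. It is at most
  $1+\|\Phi^{RB_0}\Phi^{RB_0'}\|=1+1/|R|$.

  \emph{Proof of (ii).} Alice and Helen prepare $\ket{0,1}$ on $A_1E_1$. Alice
  puts the message into $D$ and $\ket{j}$ into $\Lambda_j$. Helen prepares
  $\Phi^{T_iH_i}$ for $i=0,\dots,3$ and sends $H_0\cdots H_3$ through
  $\SWAP_{d^4}$. By Lemma~\ref{lem:hidden}(a), $V$ then acts as
  $\frac13\sum_j\cP_j\ox\proj{j}$. Bob reads $j$ and applies
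  Lemma~\ref{lem:ports}(b).
\end{proof}

Part (i) needs no energy constraint, while the code in part (ii) lives in a
finite dimensional subspace. The theorem also separates $Q_H(V)=0$ from
$Q_{EH}(V)\geq\log|B|-\log3$.

\medskip
\begin{corollary}
  For $r=1$, the unitary of Theorem~\ref{thm:main} satisfies
  $Q_H(V\ox\SWAP_2)\geq\frac14$. Moreover, there is a unitary $V_\infty$ with
  $A$, $E$, $B$, $F$ all infinite dimensional such that $Q_H(V_\infty)=0$ and
  $Q_H(V_\infty\ox\SWAP_\infty)=\infty$.
\end{corollary}
\begin{proof}
  For the first claim, four uses of $\SWAP_2$ make one $\SWAP_{16}$. For the
  second, define $V_\infty$ as above, with $\mathbb{F}_2^r$ replaced by the
  group of finitely supported binary sequences. If the qudit inputs are
  supported on the first $r$ coordinates, $V_\infty$ acts as the gate with
  parameter $r$. So (ii) holds for every $r$. Any states on $RA^n$ and on $E^n$
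  are trace norm limits of states supported on finitely many coordinates. The
  fidelity bound in (i) was proved for all input states and does not depend on
  $r$, so it passes to the limit.
\end{proof}

\begin{remark}
  The gate of Theorem~\ref{thm:main} carries no quantum information from Helen
  either, when Alice is the helper. By Lemma~\ref{lem:transpose}, transposing
  $R$ in $\cN^{\ox n}(\rho\ox\eta^{RE^n})$ gives the positive operator
  $\cT^{\ox n}(\rho\ox\eta^T)$. Hence the fidelity is at most
  $1/|R|$~\cite{Rains01}. Seen as a multi-access channel, this unitary
  interaction has zero quantum capacity for both senders.
\end{remark}

\section{Dilations that the helper cannot improve}
\label{sec:dilation}
The hidden register can serve as the ancilla of any channel. For a channel
$\cM$ with output $B$, write
$\cM^\delta(\rho)=(1-\delta)\cM(\rho)+\delta(\Tr\rho)\1/|B|$.

\medskip
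\begin{theorem}
  \label{thm:dilation}
  To every finite dimensional channel $\cM:A'\to B$ and every $0<\delta<1$ one
  can associate a unitary $V:A'A_1\ox E_1\to B\ox F$, with $A_1$, $E_1$, $F$
  infinite dimensional, which acts as $\cM^\delta$ when $A_1E_1$ is in the
  state $\ket{0,1}$. If $V_1,\dots,V_l$ are associated in this way to
  $\cM_1,\dots,\cM_l$, then
  \[\begin{split}
    Q\Bigl(\bigotimes_i\cM_i^\delta\Bigr)&\leq Q_{H\ox}\Bigl(\bigotimes_iV_i\Bigr)\\
      &\leq Q_H\Bigl(\bigotimes_iV_i\Bigr)\leq Q\Bigl(\bigotimes_i\cM_i\Bigr).
  \end{split}\]
\end{theorem}
\begin{proof}
  Choose finite dimensional $C$ and $F'$ and a unitary $U:A'C\to BF'$ with
  $\cM^\delta(\rho)=\Tr_{F'}U(\rho\ox\proj0)U^\dagger$. Identify $A_1E_1$ with
  $CG$ by Lemma~\ref{lem:hidden}, with $m$ to be fixed below, and put
  $V=U\ox\1^G$ and $F=F'G$. Part (a) of that lemma gives the action on
  $\ket{0,1}$, and with it the first inequality. The second is trivial.

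  For the third we compute the transposed form. Expand
  $U^\dagger(Y\ox\1)U=\sum_{a,a'}\ket{a}\!\bra{a'}^{A'}\ox X^{aa'}$, where the
  matrices $X^{aa'}$ on $C$ have entries of modulus at most $\|Y\|$.
  Lemma~\ref{lem:hidden}(b), applied to each of them, gives
  \[
    \cN^\dagger(Y)^\Gamma=(\cM^\delta)^\dagger(Y)\ox\1+\Delta(Y),
  \]
  with $\|\Delta(Y)\|\leq|A'|^2\gamma_m\|Y\|$. The linear map $\Delta$ preserves
  Hermiticity and $\Delta(\1)=0$. Put
  \[
    \mathcal{R}^\dagger(Y)=\frac{\Tr Y}{|B|}\1+\frac1\delta\Delta(Y).
  \]
  Choose $N=|B|^2$ linearly independent states $\sigma_\nu$ on $B$ whose average
  is $\1/|B|$, for instance the vertices of a small simplex centred there. Let
  $Y_\nu$ be the Hermitian dual basis,
  $\Tr\sigma_\nu Y_{\nu'}=\delta_{\nu\nu'}$. Then
  $Y=\sum_\nu(\Tr\sigma_\nu Y)Y_\nu$ for all $Y$, and in particular
  $\sum_\nu Y_\nu=\1$. Also $\Tr Y_\nu/|B|=1/N$. Fix $m$ so large that
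  $|A'|^2\gamma_m\|Y_\nu\|\leq\delta/N$ for all $\nu$. Then the operators
  $\mathcal{R}^\dagger(Y_\nu)$ are positive and sum to $\1$, and $\mathcal{R}$ is
  the channel that performs this measurement and prepares $\sigma_\nu$ on
  outcome $\nu$. Consequently $\cN$ has the transposed form
  \begin{equation}
    \label{eq:mixture}
    \cT=(1-\delta)\,\cM\circ\Tr_{A_1E_1}+\,\delta\,\mathcal{R}.
  \end{equation}

  Consider $n$ uses of $\bigotimes_iV_i$, with input $\rho\ox\eta$ and a finite
  dimensional reference $R$ for $\rho$. By Lemma~\ref{lem:transpose} we may
  replace each of the $nl$ gates by its transposed form, and $\eta$ by
  $\eta^T$. Expand according to~\eqref{eq:mixture} and to the outcomes $\nu$.
  The output becomes a finite convex combination of states of the following
  kind: a subset of the $nl$ channels $\cM_i$ is applied to some joint state
  of their inputs and $R$, and the other outputs are in a fixed state,
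  uncorrelated with the rest. Feeding fixed pure states into the omitted
  channels instead would give the same coherent information. By
  Lemma~\ref{lem:formula} with trivial $E$, this is at most
  $nQ(\bigotimes_i\cM_i)$. Convexity and the inequality ``$\leq$'' of the same
  lemma complete the proof.
\end{proof}

The lower bound converges to the upper bound as $\delta\to0$, by continuity of
$Q$~\cite{LS09}. The upper bound has no error term, so zero capacity is
inherited exactly. Indeed $Q(\cM)=0$ if and only if the associated unitaries
have $Q_H=0$ for all $\delta$. A characterization of the infinite dimensional
unitaries with $Q_H=0$ would therefore include one of the finite dimensional
channels with $Q=0$. We also obtain a second kind of super-activation, from the
following result.

\medskip
\begin{lemma}[Smith/Yard~\cite{SY08}]
  \label{lem:SY}
  There are finite dimensional channels with $Q(\cM_1)=Q(\cM_2)=0$ and
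  $Q(\cM_1\ox\cM_2)>0$.
\end{lemma}

\medskip
For small $\delta$, the unitaries associated to these channels
satisfy~\eqref{eq:question}. Here Helen needs no entanglement at all for the
activation, not even between the two gates.

\section{Finite dimension}
\label{sec:finite}
We first explain why the method above cannot work in finite dimension.

\medskip
\begin{remark}
  \label{rem:rigid}
  Suppose that $A$ and $E$ are finite dimensional and that the channel $\cN$ of
  a unitary has a transposed form $\cT$. Partial transposition preserves the
  trace and the Hilbert--Schmidt norm, and $\cN^\dagger$ is multiplicative, so
  \[
    \Tr\cT^\dagger(Y)^\dagger\cT^\dagger(Y)=\Tr\cN^\dagger(Y^\dagger Y)
      =\Tr\cT^\dagger(Y^\dagger Y).
  \]
  The Schwarz inequality
  $\cT^\dagger(Y)^\dagger\cT^\dagger(Y)\leq\cT^\dagger(Y^\dagger Y)$ is then an
  equality for all $Y$. By polarization $\cT^\dagger$ is a $*$-homomorphism, so
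  $\cT$ is as noiseless as $\cN$.
\end{remark}

\medskip
We can still hide the unwanted states of an ancilla among highly entangled
vectors. There are two costs. The bounds acquire a small error term, and the
unitary must do something on the rest of the input space, where we let it act
as a SWAP.

\medskip
\begin{proposition}
  \label{prop:finite}
  Let $\cM:A'E'\to B$ be a finite dimensional two-input channel and let
  $\epsilon>0$. There is a unitary $V:AE\to BF$ between finite dimensional
  spaces such that:
  \begin{enumerate}
  \item[(a)] $A'$ and $E'$ are subsystems of $A$ and $E$, and $V$ acts as $\cM$
    when the other subsystems are in a suitable product state;
  \item[(b)] for every $n$ and all states $\rho^{RA^n}$, $\kappa^{E^nH}$ with
    finite dimensional $R$ and $H$, there are $s\leq n$, a system $H'$ with
    $|H'|=|B|^{n-s}$, and states $\rho'$ on $RA'^s$ and $\kappa'$ on
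    $E'^sH'H$ such that
    \begin{multline*}
      I(R\rangle B^nH)_{\cN^{\ox n}(\rho\ox\kappa)}\\
        \leq I(R\rangle B^sH'H)_{\cM^{\ox s}(\rho'\ox\kappa')}+n\epsilon .
    \end{multline*}
  \end{enumerate}
\end{proposition}
\begin{proof}
  Let $U:A'E'C\to BF'$ be a unitary that implements $\cM$ when $C=\CC^q$ is in
  the state $\ket0$. For $m\geq4q$, take $A_1=E_1=\CC^{m+1}$ with basis
  $\ket0,\dots,\ket m$. Identify $C$ with a subspace of $A_1E_1$ by sending
  $\ket{c}$ to $\ket{\phi_c}$, where $\ket{\phi_0}=\ket{0,0}$ and
  \[
    \ket{\phi_c}=\frac1{\sqrt m}\sum_{x=1}^me^{2\pi icx/m}\ket{x,x}\qquad(0<c<q).
  \]
  Put $A=A'A_1$ and $E=E'E_1E_2$, with $E_2\cong B$, so that
  \[
    AE=(A'E'C\ox E_2)\oplus(A'E'C^\perp\ox E_2).
  \]
  Let $F=(F'E_2)\oplus(A'E'C^\perp)$. On the first summand $V$ applies $U$. On
  the second it outputs $E_2$ as $B$. All remaining systems go into the
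  corresponding summand of $F$. Part (a) holds with the state $\ket{0,0}$ on
  $A_1E_1$ and any state on $E_2$.

  Compare $\cN$ with the following channel $\cN'$: measure $A_1$ and $E_1$ in
  their standard bases; if both outcomes are $0$, apply $\cM$ to $A'E'$;
  otherwise output $E_2$. The two channels agree on all states supported on the
  kernel of $\Pi=\sum_{c>0}\proj{\phi_c}$. Let $\sigma$ be a state on $AE$ and
  any further systems, whose marginal on $A_1E_1$ is a product state. Then
  $\Tr\sigma\Pi\leq q/m$, because each $\phi_c$ with $c>0$ has overlap at most
  $1/m$ with a product state. Projecting onto $\ker\Pi$ and normalizing moves
  $\sigma$ by at most $\sqrt{q/m}$ in trace distance. Hence
  \begin{equation}
    \label{eq:close}
    \tfrac12\|\cN(\sigma)-\cN'(\sigma)\|_1\leq\theta:=2\sqrt{q/m}\leq1 .
  \end{equation}

  We now use the hybrid argument of Leung and Smith~\cite{LS09}. Let $\omega_i$
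  be the output for $\rho\ox\kappa$ when the first $i$ uses are $\cN$ and the
  others $\cN'$. Channels acting on the other uses do not change the input
  marginal of use $i$, which is a product state. So $\omega_i$ and
  $\omega_{i-1}$ have trace distance at most $\theta$ by~\eqref{eq:close}. They
  also agree once $B_i$ is traced out. Their coherent informations therefore
  differ only through $S(B_i|B_{\neq i}H)$ and $S(B_i|RB_{\neq i}H)$.
  By~\cite[Lemma~2]{Winter16}, a conditional entropy of $B_i$ changes between
  states of trace distance at most $\theta$ by at most
  \[
    f(\theta)=2\theta\log|B|+(1+\theta)H_2\Bigl(\frac\theta{1+\theta}\Bigr),
  \]
  where $H_2$ is the binary entropy. Choose $m$ with $2f(\theta)\leq\epsilon$.
  Then replacing $\cN^{\ox n}$ by $\cN'^{\ox n}$ changes $I(R\rangle B^nH)$ by at
  most $n\epsilon$.

  The measurements in $\cN'^{\ox n}$ are local to Alice and to Helen.
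  Conditioned on their outcomes, the input is still a product state, $\cM$ is
  applied in some number $s$ of uses, and the other $n-s$ uses deliver Helen's
  registers $E_2$. Call these registers $H'$. By convexity, some outcome has
  coherent information at least that of the average state. This proves (b).
\end{proof}

The gate just constructed lets Helen send entanglement to Bob without any
$\SWAP$. We counter this by using many ports, so that a useful amount of
entanglement is far more than the gate can carry. The bound uses the squashed
entanglement $\Esq$.

\medskip
\begin{lemma}[Christandl/Winter~\cite{CW04}, Koashi/Winter~\cite{KW04}]
  \label{lem:squashed}
  On finite dimensional systems, $\Esq$ is symmetric, does not increase under
  local operations and classical communication, and satisfies
  \begin{gather*}
    I(X\rangle Y)\leq\Esq(X:Y)\leq\log|Y|,\\
    \Esq(X:Y)+\Esq(X':Y)\leq\Esq(XX':Y).
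  \end{gather*}
\end{lemma}

\begin{theorem}
  \label{thm:finite-swap}
  For every integer $r\geq2$ there are a unitary $V:AE\to BF$ between finite
  dimensional spaces, with $\log|B|=r+2\log r$, and a finite dimensional
  $\SWAP$ gate, such that
  \[
    Q_H(V)\leq\frac3r,\qquad Q_H(V\ox\SWAP)\geq r .
  \]
  The rate $r$ is attained in one use and without error.
\end{theorem}
\begin{proof}
  Take $d=2^r$ and $k=r^2$, and apply Proposition~\ref{prop:finite} to
  \[
    \cM=\frac1k\sum_{j=1}^k\cP_j\ox\proj{j},
  \]
  with $A'=D$, $E'=T_0\cdots T_k$ and $|B|=kd$. The lower bound, with
  $\SWAP_{d^{k+1}}$, follows from part (a) and Lemma~\ref{lem:ports}(b).

  For the upper bound, take $s$, $\rho'$ and $\kappa'$ from part (b), with
  trivial $H$. For $\mathbf{j}\in\{1,\dots,k\}^s$, let $T_{\mathbf{j}}$ consist
  of port $j_i$ of use $i$, for $i=1,\dots,s$. Bob holds the uniformly
  distributed classical label $\mathbf{j}$, so $I(R\rangle B^sH')$ is the average
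  of the coherent informations for fixed $\mathbf{j}$. By
  Lemma~\ref{lem:ports}(c), the output for fixed $\mathbf{j}$ arises from
  $\kappa'$ by local operations and classical communication between a party
  who holds $T_{\mathbf{j}}$ and prepares $\rho'$, and a party who holds
  $T_0^sH'$. Lemma~\ref{lem:squashed} gives
  \[
    I(R\rangle B^sH')\leq\frac1{k^s}\sum_{\mathbf{j}}
       \Esq(T_{\mathbf{j}}:T_0^sH')_{\kappa'} .
  \]
  The $k$ strings $\mathbf{j}+(h,\dots,h)$, with $h=1,\dots,k$ and addition
  modulo $k$, select pairwise disjoint sets of ports. By the same lemma, their
  $k$ squashed entanglements add up to at most
  \[
    \log|T_0^sH'|=s\log d+(n-s)\log|B|\leq n\log|B| .
  \]
  Averaging over $\mathbf{j}$ and using Lemma~\ref{lem:formula},
  \[
    Q_H(V)\leq\frac{\log|B|}k+\epsilon=\frac{r+2\log r}{r^2}+\epsilon .
  \]
  Since $\log r<r$, this is at most $3/r$ for small $\epsilon$.
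\end{proof}

For $Q_{EH}$, the entanglement that the gate lets through is free anyway. This
answers the additivity question of~\cite{KMWY14} for all four capacities at
once.

\medskip
\begin{theorem}
  \label{thm:finite-QEH}
  For every $\epsilon>0$ there are unitaries $V_1$ and $V_2$ between finite
  dimensional spaces with
  \[
    Q_{EH}(V_1),\,Q_{EH}(V_2)\leq\epsilon,\qquad
    Q_{H\ox}(V_1\ox V_2)\geq\frac1\epsilon .
  \]
  Hence none of $Q_H$, $Q_{EH\ox}$ and $Q_{EH}$ is additive on finite
  dimensional unitaries.
\end{theorem}
\begin{proof}
  Passing to tensor powers in Lemma~\ref{lem:SY}, we may assume
  $Q(\cM_1)=Q(\cM_2)=0$ and $Q(\cM_1\ox\cM_2)\geq1/\epsilon$. Apply
  Proposition~\ref{prop:finite} to each $\cM_i$, with trivial $E'$. Part (a)
  gives the lower bound. In part (b), the systems $H'H$ are uncorrelated with
  $RB^s$, so
  \[
    I(R\rangle B^sH'H)=I(R\rangle B^s)\leq sQ(\cM_i)=0 .
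  \]
  Lemma~\ref{lem:formula} gives $Q_{EH}(V_i)\leq\epsilon$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
\IEEEPARstart{A}{lice} and Helen together supply the entire input of a unitary
interaction, but as long as they prepare it independently, part of that input
can remain out of their reach. With infinite dimensional inputs this yields
unitaries that have exactly zero capacity for every helper and are
super-activated by $\SWAP$. It also yields dilations of arbitrary, slightly
noisy, finite dimensional channels on which the helper cannot beat the capacity
of the original channel. In finite dimension the same idea gives unbounded
violations of additivity, starting from arbitrarily small capacities.

The following questions remain.
\begin{itemize}
\item Does~\eqref{eq:question} hold exactly for some finite dimensional
  unitaries? By Remark~\ref{rem:rigid}, transposed forms will not prove it. By
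  Theorem~\ref{thm:finite-swap}, a negative answer cannot come from a bound on
  $Q_H(U\ox V)$ that is monotone in $Q_H(U)$ and $Q_H(V)$ and independent of
  the dimensions.
\item Is exact super-activation possible with a finite dimensional signal $A$
  and an infinite dimensional environment $E$?
\item Can $Q_{EH}$ be exactly super-activated by unitaries, in any dimension?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{BDSS06}
C. H. Bennett, I. Devetak, P. W. Shor, and J. A. Smolin,
``Inequalities and separations among assisted capacities of quantum channels'',
\textit{Physical Review Letters}, vol. 96, 150502, 2006.

\bibitem{CW04}
M. Christandl and A. Winter,
``\,`Squashed entanglement': an additive entanglement measure'',
\textit{Journal of Mathematical Physics}, vol. 45(3), pp. 829--840, 2004.

\bibitem{Cuntz77}
J. Cuntz, ``Simple $C^*$-algebras generated by isometries'',
\textit{Communications in Mathematical Physics}, vol. 57, pp. 173--185, 1977.

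\bibitem{KMWY14}
S. Karumanchi, S. Mancini, A. Winter, and D. Yang,
``Quantum channel capacities with passive environment assistance'',
arXiv:1407.8160, 2014.

\bibitem{KMWY16}
S. Karumanchi, S. Mancini, A. Winter, and D. Yang,
``Classical capacities of quantum channels with environment assistance'',
arXiv:1602.02036, 2016.

\bibitem{OMW21}
S. Khabbazi Oskouei, S. Mancini, and A. Winter,
``Capacities of Gaussian quantum channels with passive environment assistance'',
arXiv:2101.00602, 2021.

\bibitem{KW04}
M. Koashi and A. Winter,
``Monogamy of quantum entanglement and other correlations'',
\textit{Physical Review A}, vol. 69, 022309, 2004.

\bibitem{LPGH20}
L. Lami, M. B. Plenio, V. Giovannetti, and A. S. Holevo,
``Bosonic quantum communication across arbitrarily high loss channels'',
\textit{Physical Review Letters}, vol. 125, 110504, 2020.

\bibitem{LS09}
D. Leung and G. Smith, ``Continuity of quantum channel capacities'',
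\textit{Communications in Mathematical Physics}, vol. 292, pp. 201--215, 2009.

\bibitem{Rains01}
E. M. Rains, ``A semidefinite program for distillable entanglement'',
\textit{IEEE Transactions on Information Theory}, vol. 47(7), pp. 2921--2933, 2001.

\bibitem{SY08}
G. Smith and J. Yard, ``Quantum communication with zero-capacity channels'',
\textit{Science}, vol. 321(5897), pp. 1812--1815, 2008.

\bibitem{VLWJ26}
E. Voss, B. Li, Z. Wang, and L. Jiang,
``Passive environment-assisted quantum communication'',
arXiv:2602.21549, 2026.

\bibitem{Winter16}
A. Winter, ``Tight uniform continuity bounds for quantum entropies: conditional
entropy, relative entropy distance and energy constraints'',
\textit{Communications in Mathematical Physics}, vol. 347, pp. 291--313, 2016.

\bibitem{Wu26}
Z. Wu, ``A generalized PPT criterion for zero quantum capacity'',
arXiv:2612.32229, 2026.

\bibitem{XKL26}
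C. Xiong, S. Kim, S. Luo, L. Zhang, S.-M. Fei, and J. Wu,
``Magic can superactivate quantum capacity'', arXiv:2611.09594, 2026.

\bibitem{ZW26}
C. Zhu and X. Wang, ``Quantum incapacity from observable shadows'',
arXiv:2607.24693, 2026.

\end{thebibliography}
\end{document}
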